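# Determining Approximate Feasibility on a Ball in Subexponential Time when the Constraint Hessians Are Globally Bounded and Frobenius-Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether $m$ nonconvex constraints $c_i(x)\le 0$ have a common solution in the unit ball of $R^n$. The constraints are known only through their values and first two derivatives, which may be requested anywhere in $R^n$. We assume that their gradients at the origin and their Hessians everywhere have norm at most one, and that the Hessians are $\Lambda$-Lipschitz on $R^n$ in the nuclear norm, with $\Lambda\ge1$ known.

We give a randomized algorithm which, with high probability, either finds a point violating no constraint by more than $\varepsilon$ or correctly reports infeasibility. It uses $\exp(O((\Lambda+\ln m)/\varepsilon^3))$ evaluations, a number independent of $n$, and $O(n^3)$ times as many real operations. For fixed $m$ and fixed small $\varepsilon$, Hessians that are 1-Lipschitz in the Frobenius norm thus give cost $\exp(O(\sqrt n))$. We prove that the order of this exponent is optimal. For the Schatten $q$-norm, $1<q\le\infty$, the optimal order is $n^{1-1/q}$. Evaluations far outside the ball are essential: methods confined to the ball need $\exp(\Omega(n))$ of them.

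## 1. Introduction

This paper concerns the global solution of systems of nonlinear inequalities with no convexity or algebraic structure. Writing $B$ for the Euclidean unit ball of $R^n$, the problem is

$$
\begin{aligned}
&\text{Given } c_i:R^n\to R,\ i=1,\dots,m,\text{ and } 0<\varepsilon\le1,\text{ either}\\
&\quad\text{a) find } x\in B \text{ with } c_i(x)\le\varepsilon \text{ for all } i,\text{ or}\\
&\quad\text{b) determine that no } x\in B \text{ has } c_i(x)\le0 \text{ for all } i.
\end{aligned}\tag{1.1}
$$

Linear inequalities and equations can be included among the constraints, and are then met to the same tolerance. If some point of $B$ has all $c_i\le-\varepsilon$, solving (1.1) for the functions $c_i+\varepsilon$ produces a feasible point with no violation at all.

Schnabel [19] met this kind of problem in testing the path conditions of programs. He reduced it to minimizing a smooth weighted sum such as

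$$\phi(x,p)=\frac1p\sum_i\big(e^{p\,c_i(x)}-1\big)$$

for finite $p$. His claims of infeasibility depend on that minimum being global. His code searches for it by following negative curvature, sampling near and far from the current point, and restarting, with no guarantee. We ask when a procedure of this kind can be guaranteed, and at what cost.

We assume that each constraint $c$ is twice continuously differentiable and that, for all $x,y\in R^n$,

$$|\nabla c(0)|\le1,\qquad \|\nabla^2c(x)\|\le1,\tag{1.2}$$

$$\|\nabla^2c(x)-\nabla^2c(y)\|_*\le\Lambda|x-y|.\tag{1.3}$$

Here $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm, the sum of the singular values. These are the customary hypotheses for second-order methods, apart from the choice of norm in (1.3).

Our main result is that, for fixed tolerance, the exponent in the cost of global solution is $\Lambda$ and not the dimension. Theorem 3.5 solves (1.1) with $\exp(O((\Lambda+\ln m)/\varepsilon^3))$ evaluations and $O(n^3)$ times as much arithmetic, for $\Lambda\ge1$. Together with the lower bounds of Section 4, it gives the following table for randomized algorithms, under (1.2), with $m$ fixed and $\varepsilon$ fixed and small.

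| Hessians 1-Lipschitz on $R^n$ in the | Evaluations needed, if allowed anywhere | Evaluations needed, if confined to $B$ |
|---|---|---|
| spectral norm | $\exp(\Theta(n))$ | $\exp(\Omega(n))$ |
| Schatten $q$-norm, $q>1$ | $\exp(\Theta(n^{1-1/q}))$ | $\exp(\Omega(n))$ |
| Frobenius norm | $\exp(\Theta(\sqrt n))$ | $\exp(\Omega(n))$ |
| nuclear norm | $O(1)$ | $\exp(\Omega(n))$ |

The first row is the classical curse of dimension [16]. The last column uses the familiar device of hiding a bump in a spherical cap; see [14]. The ways around the curse that we know of assume special structure:

- Random embeddings treat functions of a few linear forms [5, 20].
- A fixed number of quadratic constraints can be handled in polynomial time [3, 4]. Gay et al. [8] use dimension-free estimates to treat many quadratic constraints on a sphere.
- Barak, Kothari and Steurer [2] obtain time $\exp(\tilde O(\sqrt n))$ for an explicitly given quartic problem, the best separable state problem with perfect completeness. See also [11].
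- Deligkas et al. [6] give quasi-polynomial schemes for certain Boolean combinations of explicit polynomial inequalities.

Our constraints need not be polynomials or have low rank. Three ideas in the algorithm are borrowed: Gaussian smoothing [15], Gaussian rounding of a matrix relaxation [17], and using the small chance that a random vector correlates with a solution [12]. Eldan's work on functions with low-complexity gradients [7] is related in spirit. The main new step is to show that one corrected gradient, taken far outside $B$, points toward a solution with a probability that does not depend on $n$. This rests on an inequality for symmetric tensors, Lemma 3.1.

Section 2 develops the algorithm and Section 3 proves that it works. Section 4 determines how many evaluations are necessary and where they must be made. Section 5 gives examples and treats constraints joined by "and" and "or". Section 6 lists open questions. We end this section by fixing the model.

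**Definition 1.1.** A system is *feasible* if some $x\in B$ has all $c_i(x)\le0$. An *evaluation* returns the values, gradients and Hessians of the constraints at one point. An algorithm *solves* (1.1) *with failure probability* $\eta$ if, on every system considered, its answer is correct with probability at least $1-\eta$. *Operations* are exact real arithmetic operations, comparisons, elementary functions and random draws. An eigendecomposition of a symmetric matrix of order $n$ is charged $O(n^3)$ operations.

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$ and use $\|\cdot\|_F$ for the Frobenius norm. The Schatten $q$-norm is the $\ell_q$ norm of the singular values. The maps $\Pi_B$ and $\Pi_V$ are the projections onto $B$ and onto a subspace $V$.

## 2. The algorithm: weighting, negative curvature and distant sampling

A simple case shows why distant points help. Suppose a single constraint depends only on $v^Tx$, for an unknown unit vector $v$, and is constant where $v^Tx\le\frac12$. A point of $B$ chosen without knowledge of $v$ almost never reveals anything. A point $\xi\sim N(0,\theta I)$ lies at distance about $\sqrt{\theta n}$ from the origin, and has $v^T\xi\ge1$ with a probability independent of $n$.

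More generally, the density of $N(a,\theta I)$ relative to $N(0,\theta I)$ is

$$L_a(\xi)=\exp\big(a^T\xi/\theta-|a|^2/(2\theta)\big).$$

Its second moment under $N(0,\theta I)$ is $e^{|a|^2/\theta}$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$\Pr_{N(0,\theta I)}(\mathcal E)\ \ge\ e^{-|a|^2/\theta}\,\Pr_{N(a,\theta I)}(\mathcal E)^2.\tag{2.1}$$

So, at a price independent of $n$, we may analyze a sample as though it were centered at a point we do not know.

The difficulty is that the gradient at such a sample contains noise of size up to $\sqrt{\theta n}$. We will show that when $\theta\Lambda$ is small, nearly all of this noise is removed by subtracting $A_i\xi$, where $A_i$ is an average of sampled Hessians of $c_i$.

Now let $x$ be the current point, $x_*$ a feasible point, and $d=x_*-x$. If some $c_i(x_*)$ lies well below $c_i(x)+\frac12d^TA_id$, a corrected distant gradient can move us toward $x_*$. Otherwise $d$ nearly solves the quadratic system

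$$c_i(x)+\tfrac12d^TA_id\le0\quad\text{for all } i.$$

We apply Schnabel's exponential weighting to a convex version of this system. The outcome is either a random displacement that satisfies all the constraints approximately, or a small subspace of negative curvature in which $d$ has a sizable component.

For the rest of this section and the next, assume $\Lambda\ge1$. Add the constraint $c_0(x)=\frac12(|x|^2-1)$, which obeys (1.2) and (1.3). Set

$$
\begin{gathered}
M=m+1,\qquad\delta=\frac{\varepsilon}{27},\qquad\theta=\frac{\delta}{2\Lambda},\qquad p=\frac{\ln 2M}{\delta},\\
r=\Big\lceil\frac{24\Lambda+120p}{\delta}\Big\rceil,\qquad\tau=\frac4r,\qquad\gamma=\frac{\delta^2}{136},
\end{gathered}\tag{2.2}
$$

and let $\mathcal S=\{\Sigma:0\preceq\Sigma\preceq\tau I,\ \operatorname{tr}\Sigma\le4\}$. The next lemma treats the quadratic system. Its descent scheme is the usual exponential potential method [9].

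**Lemma 2.1.** Let $a_0,\dots,a_m$ be real, and let $A_0,\dots,A_m$ be symmetric with $\|A_i\|\le1$. In $O(p\delta^{-2}Mn^3)$ operations one can compute $\Sigma\in\mathcal S$ and a subspace $V$ of dimension at most $r$ such that, whenever $|d|\le2$,

$$\max_i\big(a_i+\tfrac12\langle A_i,\Sigma\rangle\big)\le\max_i\big(a_i+\tfrac12d^TA_id\big)+\tfrac12|\Pi_Vd|^2+2\delta.\tag{2.3}$$

*Proof.* Put

$$b_i(\Sigma)=a_i+\tfrac12\langle A_i,\Sigma\rangle,\qquad \Phi(\Sigma)=\frac1p\ln\sum_ie^{pb_i(\Sigma)}.$$

Start at $\Sigma=0$. At each step, form weights $\lambda_i$ proportional to $e^{pb_i(\Sigma)}$ with sum one, and let $A=\sum\lambda_iA_i$. Let $V$ be spanned by eigenvectors for the $r$ most negative eigenvalues of $A$, or for all its negative eigenvalues if there are fewer. Put $S=\tau\Pi_V\in\mathcal S$. Stop if $\frac12\langle A,\Sigma-S\rangle\le\delta$. Otherwise replace $\Sigma$ by $\Sigma+h(S-\Sigma)$, where $h=\delta/(16p)$.

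Since $|b_i(S)-b_i(\Sigma)|\le4$, the second derivative of $\Phi$ along this segment is at most $16p$. Each step therefore lowers $\Phi$ by at least $h\delta-8ph^2=\delta^2/(32p)$. As $|\Phi(\Sigma)-\Phi(0)|\le2$ on $\mathcal S$, there are at most $64p/\delta^2$ steps.

We have

$$\sum\lambda_ib_i(\Sigma)=\Phi(\Sigma)+\frac1p\sum\lambda_i\ln\lambda_i\ \ge\ \max_ib_i(\Sigma)-\delta.$$

Thus, on stopping,

$$\max_ib_i(\Sigma)\le\sum\lambda_ia_i+\tfrac12\langle A,S\rangle+2\delta.\tag{2.4}$$

Let $\nu\ge0$ be the least number with $A\succeq-\nu I$ on $V^\perp$. If $\nu>0$, then $\dim V=r$ and all eigenvalues on $V$ are at most $-\nu$, so $\langle A,S\rangle\le-4\nu$. This inequality also holds if $\nu=0$. Hence

$$d^TAd\ge-|\Pi_Vd|^2-4\nu\ge-|\Pi_Vd|^2+\langle A,S\rangle.$$

Substituting in (2.4) gives (2.3). ∎

**Algorithm 2.2** (one run for problem (1.1)).

1. Draw $K=\lceil M\Lambda\rceil$ independent points from $N(0,\theta I)$. For $i=0,\dots,m$, let $A_i$ be the average of $\nabla^2c_i$ over these points.
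2. Set $x:=0$ and repeat the following $\lfloor1/\gamma\rfloor+1$ times.
   - a) Apply Lemma 2.1 with $a_i=c_i(x)$, obtaining $\Sigma$ and $V$.
   - b) Draw $z\sim N(0,\Sigma)$ and record the *trial point* $\Pi_B(x+z)$.
   - c) Toss a fair coin to choose one of two steps.

     *Distant step.* Draw $i$ uniformly from $\{0,\dots,m\}$ and $\xi\sim N(0,\theta I)$. Set
     $$x:=\Pi_B\Big(x-\frac{\delta}{34}\big(\nabla c_i(x+\xi)-A_i\xi\big)\Big).$$

     *Curvature step.* If $V\ne\{0\}$, draw a uniform unit vector $u\in V$ and set $x:=\Pi_B(x+\sqrt{\delta/2}\,u)$.
3. If a trial point has $c_i\le\varepsilon$ for $i=1,\dots,m$, return it.

The full method makes a prescribed number of independent runs, and reports infeasibility if none returns a point.

## 3. Termination properties of the algorithm

We prove in Theorem 3.5 that the number of runs can be chosen independently of $n$. Lemmas 3.1 and 3.2 control a constraint at distant points. Lemma 3.3 analyzes the distant step and Lemma 3.4 the trial point.

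We use three standard facts about Gaussian vectors. First, if $f$ is $C^2$ with bounded Hessian and $z\sim N(0,\Sigma)$, integration by parts gives

$$Ef(x+z)-f(x)=\tfrac12\int_0^1E\langle\nabla^2f(x+\sqrt s\,z),\Sigma\rangle\,ds.\tag{3.1}$$

Second, if $G$ is a Lipschitz map into a Euclidean space and $\xi\sim N(0,\theta I)$, the Poincaré inequality gives

$$E|G(\xi)-EG(\xi)|^2\le\theta\,E\|DG(\xi)\|_F^2.\tag{3.2}$$

Third, if $g\sim N(0,I)$ and $F$ is $C^1$ with gradient of polynomial growth, the Maurey–Pisier inequality [18] gives

$$Ee^{p(F(g)-EF(g))}\le E\exp\big(\tfrac{\pi^2}{8}p^2|\nabla F(g)|^2\big).\tag{3.3}$$

To apply (3.2) to a Hessian, we must bound the sum of squares of all third derivatives. Condition (1.3) bounds each of the $n$ slices of that tensor by $\Lambda$, which directly gives only $\Lambda\sqrt n$. The symmetry of third derivatives removes the factor $\sqrt n$.

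**Lemma 3.1.** Let $T=(T_{ljk})$ be a real tensor, symmetric in its three indices, and let $T(u)$ be the matrix $(\sum_lu_lT_{ljk})_{jk}$. If $\|T(u)\|_*\le\Lambda|u|$ for all $u$, then

$$\|T\|_F:=\Big(\sum_{l,j,k} T_{ljk}^2\Big)^{1/2}\le2\Lambda.$$

*Proof.* We need the noncommutative Khintchine inequality of Lust-Piquard and Pisier [13] in the following form. For symmetric matrices $X_l,Y_l$ and independent random signs $\sigma_l$,

$$\sum_l\langle X_l,Y_l\rangle\le\sqrt3\,\Big\|\sum_lY_l^2\Big\|^{1/2}E\Big\|\sum_l\sigma_lX_l\Big\|_*.\tag{3.4}$$

For completeness we recall the truncation argument of Haagerup and Musat [10]. Let $\omega$ be the maximum of the left side subject to $\sum Y_l^2\preceq I$, and take a maximizer. Put $X=\sum\sigma_lX_l$ and $Y=\sum\sigma_lY_l$. Then

$$EY^4=\Big(\sum Y_l^2\Big)^2+\sum_{k<l}(Y_kY_l+Y_lY_k)^2\preceq I+2\sum_{k\ne l}Y_kY_l^2Y_k\preceq3I.$$

Clip the eigenvalues of $Y$ to $[-t,t]$, where $t=\sqrt3/2$, and call the result $Y-Z$. From $(|y|-t)_+\le y^2/(4t)$ we get $EZ^2\preceq I/4$. By Bessel's inequality, the matrices $Z_l=E\sigma_lZ$ satisfy $\sum Z_l^2\preceq I/4$. Hence

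$$\omega=E\langle X,Y-Z\rangle+\sum\langle X_l,Z_l\rangle\le tE\|X\|_*+\omega/2,$$

which proves (3.4).

Now define the positive semidefinite matrix $Q$ by $v^TQv=\|T(v)\|_F^2$. Choose an orthonormal basis in which $Q=\operatorname{diag}(\rho_l)$, so that $\sum\rho_l=\|T\|_F^2$. If $\rho_l=0$, every entry of $T$ involving the index $l$ vanishes, and we discard that index. Put

$$(X_l)_{jk}=\sqrt{\rho_l}\,T_{ljk},\qquad(Y_l)_{jk}=\frac{\sqrt{\rho_l}\,T_{ljk}}{\rho_l+\rho_j+\rho_k}.$$

For any signs, $\sum\sigma_lX_l=T(u)$ with $|u|=\|T\|_F$, so its nuclear norm is at most $\Lambda\|T\|_F$. By symmetry of $T$,

$$\sum_l\langle X_l,Y_l\rangle=\sum_{l,j,k}\frac{\rho_l\,T_{ljk}^2}{\rho_l+\rho_j+\rho_k}=\tfrac13\|T\|_F^2.$$

It remains to bound $\sum Y_l^2$. For any vector $v$,

$$(Y_lv)_j=\sqrt{\rho_l}\int_0^\infty e^{-s(\rho_l+\rho_j)}\,T(e^{-sQ}v)_{lj}\,ds.$$

The Cauchy–Schwarz inequality gives

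$$(Y_lv)_j^2\le\frac{\rho_l}{2(\rho_l+\rho_j)}\int_0^\infty T(e^{-sQ}v)_{lj}^2\,ds.$$

The integral is symmetric in $l$ and $j$. Summing over both indices,

$$\sum_l|Y_lv|^2\le\tfrac14\int_0^\infty v^Te^{-sQ}Qe^{-sQ}v\,ds=\tfrac18|v|^2.$$

Inequality (3.4) now reads $\frac13\|T\|_F^2\le\sqrt{3/8}\,\Lambda\|T\|_F$, and $3\sqrt{3/8}<2$. ∎

The next lemma has two parts. Gaussian smoothing changes a constraint by a nearly constant amount. Also, the variance of its Hessian is bounded independently of $n$.

**Lemma 3.2.** Let $c$ obey (1.2) and (1.3). For any $\theta>0$, let $\xi\sim N(0,\theta I)$ and $\tilde c(x)=Ec(x+\xi)$. Then, for all $x$,

$$|\nabla\tilde c(x)-\nabla c(x)|\le\theta\Lambda/2,\tag{3.5}$$

$$E\|\nabla^2c(x+\xi)-\nabla^2\tilde c(x)\|_F^2\le4\theta\Lambda^2.\tag{3.6}$$

Moreover $\|\nabla^2\tilde c\|\le1$, and $\tilde c$ obeys (1.3).

*Proof.* The last assertions follow by averaging. By (3.1),

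$$\tilde c(x)-c(x)=\frac\theta2\int_0^1E\operatorname{tr}\nabla^2c(x+\sqrt s\,\xi)\,ds.$$

The trace of the Hessian is $\Lambda$-Lipschitz by (1.3), which gives (3.5).

The Hessian is Lipschitz, so it is differentiable almost everywhere. Since weak derivatives commute, its derivative is almost everywhere a symmetric tensor. This tensor satisfies the hypothesis of Lemma 3.1, so (3.6) follows from (3.2). ∎

We return to the value of $\theta$ in (2.2). The matrices from step 1 always satisfy $\|A_i\|\le1$. By (3.6),

$$E\sum_i\|A_i-\nabla^2\tilde c_i(0)\|_F^2\le4M\theta\Lambda^2/K\le2\delta.$$

Hence, with probability at least $\frac12$,

$$\|A_i-\nabla^2\tilde c_i(0)\|_F\le1,\qquad i=0,\dots,m.\tag{3.7}$$

In the next two lemmas the $A_i$ are fixed and satisfy (3.7). To analyze the distant step, we use (2.1) to center the sample at a point supplied by the mean value theorem.

**Lemma 3.3.** Let $x,x_*\in B$ and $d=x_*-x$. Suppose that

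$$c_i(x_*)<c_i(x)+\tfrac12d^TA_id-\delta\quad\text{for some }i.\tag{3.8}$$

Then step 2c reduces $|x_*-x|^2$ by at least $\gamma$ with probability at least

$$P_1=\frac1{2M}\Big(\frac\gamma4\Big)^2e^{-8\Lambda/\delta}.$$

*Proof.* A distant step with this index is chosen with probability $1/(2M)$. We drop the subscript $i$.

Apply the mean value theorem to $c(x+td)-\frac12t^2d^TAd$ on $[0,1]$. It yields a vector $a=td$ such that $y=x+a\in B$ and

$$v_0:=\nabla c(y)-Aa\quad\text{satisfies}\quad v_0^Td<-\delta.$$

By (1.2), $|v_0|\le4$.

Let $v=\nabla c(x+\xi)-A\xi$, and suppose first that $\xi\sim N(a,\theta I)$. Then $Ev=\nabla\tilde c(y)-Aa$. By (3.5), $|Ev-v_0|\le\delta/4$, and so $Ev^Td\le-\delta/2$.

The inequality $\|X\|_F^2\le\|X\|\,\|X\|_*$ gives $\|\nabla^2\tilde c(y)-\nabla^2\tilde c(0)\|_F^2\le2\Lambda$. Together with (3.7), this yields

$$\|\nabla^2\tilde c(y)-A\|_F^2\le4\Lambda+2\le6\Lambda.$$

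By (3.2) and (3.6),

$$E|v-Ev|^2\le\theta\,E\|\nabla^2c(x+\xi)-A\|_F^2\le\theta(4\theta\Lambda^2+6\Lambda)=\delta^2+3\delta.$$

Thus $E|v|^2\le(4+\delta/4)^2+\delta^2+3\delta\le17$.

Put $\alpha=\delta/34$ and $\Delta=|d|^2-|d+\alpha v|^2$. We have

$$E\Delta\ge\alpha\delta-17\alpha^2=2\gamma.$$

Since $\Delta\le4$, it follows that $\Pr(\Delta\ge\gamma)\ge\gamma/4$.

By (2.1) and $|a|\le2$, the same event has probability at least $(\gamma/4)^2e^{-4/\theta}$ under the actual law $N(0,\theta I)$. Projection onto $B$ cannot increase the distance to $x_*$. ∎

A covariance in $\mathcal S$ has small spectral norm. This makes the constraint values at $x+z$ concentrate. It also makes their means insensitive to changes of the Hessian that are bounded in the nuclear norm.

**Lemma 3.4.** Let $x\in B$, $\Sigma\in\mathcal S$ and $z\sim N(0,\Sigma)$. With probability at least $\frac12$,

$$c_i(x+z)\le c_i(x)+\tfrac12\langle A_i,\Sigma\rangle+3\delta,\qquad i=0,\dots,m.\tag{3.9}$$

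Also, every $y\in R^n$ satisfies

$$c_i(\Pi_By)\le c_i(y)+2\max\{c_0(y),0\}.\tag{3.10}$$

*Proof.* Fix $i$ and drop the subscript. We have $E|z|\le2$ and $\|\Sigma\|_F\le2\sqrt\tau$. By (2.2),

$$\tau\le\frac{\delta}{6\Lambda},\qquad \tau\le\frac{\delta}{30p}\le\frac{\delta^2}{16}.$$

Apply (3.1) to $\tilde c$, and compare its Hessian first with $\nabla^2\tilde c(0)$ and then with $A$. By (1.3) and (3.7),

$$E\tilde c(x+z)-\tilde c(x)\le\tfrac12\langle A,\Sigma\rangle+\tfrac32\tau\Lambda+\sqrt\tau\le\tfrac12\langle A,\Sigma\rangle+\delta/2.$$

By (3.5), replacing $\tilde c$ by $c$ changes the left side by at most $\theta\Lambda=\delta/2$. Therefore

$$Ec(x+z)\le c(x)+\tfrac12\langle A,\Sigma\rangle+\delta.\tag{3.11}$$

Write $z=\Sigma^{1/2}g$ and $F(g)=c(x+z)$. By (1.2),

$$|\nabla F|^2\le\tau(2+|z|)^2\le\tau(8+2|z|^2).$$

For $0\le s\le1/(4\tau)$ we have

$$Ee^{s|z|^2}=\det(I-2s\Sigma)^{-1/2}\le e^{2s\operatorname{tr}\Sigma}\le e^{8s}.$$

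The value $s=\frac52p^2\tau$ is allowed because $p\tau\le\delta/30$. Since $\pi^2/8<5/4$, inequality (3.3) gives

$$Ee^{p(F-EF)}\le e^{30p^2\tau}\le e^{p\delta}.$$

Hence $\Pr(F-EF>2\delta)\le e^{-p\delta}=1/(2M)$. A union bound and (3.11) prove (3.9).

Inequality (3.10) is trivial if $|y|\le1$. If $|y|>1$, moving radially from $y$ to $\Pi_By$ changes $c_i$ by at most

$$\int_1^{|y|}(1+s)\,ds\le|y|^2-1=2c_0(y).\qquad∎$$

We can now prove the main theorem. At each iteration, either the trial point is likely to succeed or one of the two steps can bring $x$ closer to a fixed feasible point. The second alternative can occur only a bounded number of times in succession.

**Theorem 3.5.** Let $c_1,\dots,c_m$ obey (1.2) and (1.3) with a known $\Lambda\ge1$. If the system is feasible, one run of Algorithm 2.2 returns a point with probability at least

$$\tfrac14e^{-\kappa},\qquad\text{where }\ \kappa=O\big((\Lambda+\ln m)/\varepsilon^3\big)$$

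is given by (3.12) below. Consequently, for $0<\eta\le\frac13$, problem (1.1) can be solved with failure probability $\eta$ using

$$N=\exp\big(O((\Lambda+\ln m)/\varepsilon^3)\big)\ln(1/\eta)$$

evaluations and $O(n^3N)$ operations. The implied constants are absolute, and a returned point is always correct.

*Proof.* Fix a feasible $x_*$ and matrices $A_i$ satisfying (3.7). At an iteration with current point $x$, put $d=x_*-x$. There are three cases.

*Case 1: (3.8) holds.* By Lemma 3.3, $|d|^2$ falls by at least $\gamma$ with probability at least $P_1$.

*Case 2: (3.8) fails and $|\Pi_Vd|^2>2\delta$.* The unit sphere of $V$ can be covered by at most $3^r$ balls of radius one centered on it. Therefore, with probability at least $P_2=\frac12\,3^{-r}$, a curvature step is taken with $u^Td\ge\frac12|\Pi_Vd|$. Such a step reduces $|d|^2$ by at least

$$\sqrt{\delta/2}\,\sqrt{2\delta}-\delta/2=\delta/2\ge\gamma.$$

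*Case 3: (3.8) fails and $|\Pi_Vd|^2\le2\delta$.* Now $c_i(x)+\frac12d^TA_id\le c_i(x_*)+\delta\le\delta$ for $i=0,\dots,m$. Lemma 2.1 gives

$$c_i(x)+\tfrac12\langle A_i,\Sigma\rangle\le4\delta.$$

By (3.9), with probability at least $\frac12$ all $c_i(x+z)\le7\delta$. By (3.10), the trial point then has all $c_i\le21\delta\le\varepsilon$.

Define

$$\kappa=\max\Big\{\frac1\gamma\ln\frac1{P_1},\ \frac2\delta\ln\frac1{P_2}\Big\}.\tag{3.12}$$

By (2.2), $\kappa$ has the stated order. We claim that if $|d|^2<k\gamma$, then the next $k$ iterations record a successful trial point with probability at least $\frac12e^{-\kappa|d|^2}$.

The proof is by induction on $k$, and the claim is vacuous for $k=0$. In Case 3 it is immediate. In Case 1 the induction hypothesis gives probability at least

$$P_1\cdot\tfrac12e^{-\kappa(|d|^2-\gamma)}\ge\tfrac12e^{-\kappa|d|^2}.$$

Case 2 is the same, with $P_2$ and $\delta/2$ in place of $P_1$ and $\gamma$.

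Initially $|d|^2\le1$, and (3.7) holds with probability at least $\frac12$. So one run succeeds with probability at least $\frac14e^{-\kappa}$, and $\lceil4e^\kappa\ln(1/\eta)\rceil$ runs all fail with probability at most $\eta$. Step 3 checks every returned point, so no error is possible on an infeasible system.

A run uses $K+O(1/\gamma)$ evaluations. Its operation count is $n^3$ times a polynomial in $M$, $\Lambda$ and $1/\varepsilon$. These polynomial factors are absorbed in the exponential. ∎

## 4. Number and location of the evaluations

We now ask whether $\Lambda$ is the right exponent. If only evaluations are counted, the dependence on $\varepsilon$ can be determined as well. Theorem 4.1 gives an upper bound by estimating the constraints throughout $B$ from one set of distant samples. Theorem 4.2 gives the corresponding lower bound.

**Theorem 4.1.** Let the constraints obey (1.2) and (1.3) with any known $\Lambda\ge0$. Problem (1.1) can be solved with failure probability $\eta$ using

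$$O\Big(e^{12\Lambda/\varepsilon}\,\frac{n^2}{\varepsilon^2}\Big(n\ln\frac{17}\varepsilon+\ln\frac m\eta\Big)\Big)$$

evaluations of the constraint values alone. The arithmetic cost of this method may be exponential in $n$.

*Proof.* Take $\theta=1/(1+4\Lambda/\varepsilon)$ and $\xi\sim N(0,\theta I)$. For a constraint $c$ and a point $x\in B$, put

$$U=(c(\xi)-c(0))(L_x(\xi)-1).$$

Then $EU=\tilde c(x)-\tilde c(0)$. The proof of (3.5) holds for all $\Lambda\ge0$, so $c(0)+EU$ is within $\varepsilon/8$ of $c(x)$.

We have $|c(\xi)-c(0)|\le|\xi|+|\xi|^2/2$ and $EL_x^4\le e^{6/\theta}$. The Cauchy–Schwarz inequality gives

$$EU^2=O(n^2e^{3/\theta})=O(n^2e^{12\Lambda/\varepsilon}).$$

By Chebyshev's inequality, an average of $O(n^2\varepsilon^{-2}e^{12\Lambda/\varepsilon})$ samples estimates $EU$ within $\varepsilon/8$ with probability at least $\frac34$. The median of $k$ independent averages fails with probability at most $e^{-k/8}$.

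Choose an $\varepsilon/8$-net of $B$ with at most $(17/\varepsilon)^n$ points. Use the same samples for all constraints and all net points, with

$$k=\big\lceil8\big(n\ln(17/\varepsilon)+\ln(m/\eta)\big)\big\rceil.$$

With probability at least $1-\eta$, every constraint is then known within $\varepsilon/4$ on the whole net.

Return a net point whose estimates are all at most $\varepsilon/2$, if one exists. Its true values are at most $\varepsilon$. Otherwise report infeasibility. This report is correct, because the constraints are 2-Lipschitz on $B$, so the net point nearest to a feasible point would have passed the test. ∎

For the lower bound we hide a feasible point in a cap, and make the constraint constant beyond a radius $R$. The cutoff puts a multiple of the identity into the Hessian. That term is large in the nuclear norm, which limits how small $R$ can be.

**Theorem 4.2.** There is an absolute constant $C\ge1$ with the following property. Let $1\le q\le\infty$, $\varepsilon\le1/C$ and $L\ge C\varepsilon$. Suppose a randomized algorithm solves (1.1), with failure probability $\frac13$, for every single $C^\infty$ constraint that obeys (1.2) and has an $L$-Lipschitz Hessian in the Schatten $q$-norm. If it makes at most $N$ evaluations, then

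$$N\ge\tfrac13\exp\Big(\tfrac1{16}\min\Big\{n,\ \frac{L\,n^{1-1/q}}{C\varepsilon}\Big\}\Big).\tag{4.1}$$

If all its evaluations lie within distance $R_0\ge1$ of the origin, then also

$$N\ge\tfrac13\exp\big(n/(8R_0^2)\big).\tag{4.2}$$

Both bounds hold even if an evaluation returns derivatives of all orders.

*Proof.* Fix smooth functions $\psi$ and $\chi$ with values in $[0,1]$ such that

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

For a unit vector $v$ and a radius $R\ge1$, let

$$f_v(x)=\psi(v^Tx)\,\chi(|x|^2/R^2),\qquad c_v=2\varepsilon-4\varepsilon f_v.$$

Then $c_v(v)=-2\varepsilon$ and $\nabla c_v(0)=0$. Also

$$\nabla^2f_v=\psi''\chi\,vv^T+\frac{2\psi'\chi'}{R^2}(vx^T+xv^T)+\frac{4\psi\chi''}{R^4}xx^T+\frac{2\psi\chi'}{R^2}I.$$

This vanishes unless $|x|\le\sqrt2R$, so it is bounded by an absolute constant. Its derivative in a unit direction $u$ has the form $\beta I+W$. Here $|\beta|=O(R^{-2})$, $\|W\|=O(1)$, and the range of $W$ lies in the span of $v,x,u$.

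Hence, for a suitable absolute $C$, we have $\|\nabla^2c_v\|\le C\varepsilon\le1$, and the Lipschitz constant of $\nabla^2c_v$ in the Schatten $q$-norm is at most

$$\tfrac12C\varepsilon\,(1+n^{1/q}/R^2).$$

This is at most $L$ when $R^2=\max\{1,C\varepsilon n^{1/q}/L\}$.

Run the algorithm on the constant constraint $2\varepsilon$. It must report infeasibility with probability at least $\frac23$. Choose $v$ uniformly on the sphere, independently of this run. An evaluation at $x$ distinguishes $c_v$ from the constant only if $v^Tx>\frac12$ and $|x|<\sqrt2R$.

For a unit vector $u$ and $0\le t<1$, one has $\Pr(v^Tu\ge t)\le e^{-nt^2/2}$ [1]. So each evaluation distinguishes the two constraints with probability at most $e^{-n/(16R^2)}$. On $c_v$, the algorithm therefore reports infeasibility with average probability at least

$$\tfrac23-Ne^{-n/(16R^2)}.$$

That report is wrong, so this quantity is at most $\frac13$. This proves (4.1).

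For (4.2), omit the factor $\chi$. The constraint remains admissible, and each permitted evaluation distinguishes it from the constant with probability at most $e^{-n/(8R_0^2)}$. ∎

Take $q=1$ and $\varepsilon\le1/C$. Theorems 4.1 and 4.2 then show that the optimal number of evaluations is

$$\exp(\Theta(\Lambda/\varepsilon))$$

whenever $\Lambda/\varepsilon$ lies between a sufficiently large multiple of $\ln(2nm/\varepsilon)$ and $n$. By (4.2), any method attaining this must be allowed to evaluate at distance $\Omega(\sqrt{\varepsilon n/\Lambda})$ from the origin. Both of our methods sample at a distance of that order.

**Corollary 4.3.** Fix $m$, $\varepsilon\le1/C$ and $1<q\le\infty$. Consider constraints obeying (1.2) whose Hessians are 1-Lipschitz on $R^n$ in the Schatten $q$-norm. As $n\to\infty$, the optimal cost of (1.1) with failure probability $\frac13$ is

$$\exp(\Theta(n^{1-1/q})),$$

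whether one counts evaluations alone or evaluations and operations together. For $q=1$, $O(1)$ evaluations and $O(n^3)$ operations suffice.

*Proof.* Hölder's inequality gives (1.3) with $\Lambda=n^{1-1/q}$. Apply Theorem 3.5 for the upper bounds, and (4.1) with $L=1$ for the lower bound. ∎

## 5. Examples and path conditions

Many familiar constraints have $\Lambda$ much smaller than $n$. The algorithm needs only the bound $\Lambda$ and is not told their structure.

**Example 5.1.** Assume the normalization (1.2) in each case.

(i) Let $c(x)$ be a quadratic plus $f(Wx)$, where $W$ has $k$ orthonormal rows and $\nabla^2f$ is 1-Lipschitz in the spectral norm. Differences of Hessians have rank at most $k$, so $\Lambda\le k$. Different constraints may use different matrices $W$.

(ii) Let $c(x)=\sum_jf_j((Wx)_j)$, with any number of terms, where $\|W\|\le1$ and $|f_j''|,|f_j'''|\le1$. The Hessian is $W^T\operatorname{diag}(f_j'')W$, which is 1-Lipschitz in the Frobenius norm. Thus $\Lambda\le\sqrt n$.

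(iii) Let $h(x)=a^Ty_k$ be computed by a network of depth $k$ and any width:

$$y_0=x,\qquad z_l=W_ly_{l-1}+b_l,\qquad y_l=f(z_l).$$

Here $f$ acts coordinatewise, and $|a|,\|W_l\|,|f'|,|f''|,|f'''|$ are all at most one. With $J_l=\partial z_l/\partial x$ and $s_l=\partial h/\partial y_l$,

$$\nabla^2h=\sum_{l=1}^kJ_l^T\operatorname{diag}(f''(z_l))\operatorname{diag}(s_l)J_l.$$

Each factor has spectral norm at most one. Since every $z_l$ is 1-Lipschitz in $x$, the four factors have Frobenius Lipschitz constants at most $l-1$, $1$, $k-l$ and $l-1$. So $c=h/(2k^2)$ has $\Lambda\le\sqrt n$.

Conditions arising from programs often contain disjunctions, and expanding them may produce exponentially many systems. A variant of Algorithm 2.2 avoids the expansion. It guesses the values $\frac12d^TA_id$ from a short list, constructed by the standard matrix multiplicative weights argument.

**Theorem 5.2.** Under the hypotheses of Theorem 3.5, there is a randomized procedure, of cost polynomial in $n,m,\Lambda,1/\varepsilon$, with the following property. For each $x_*\in B$, with probability at least

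$$P=\exp\big(-O((\Lambda+\ln(m+1)\ln(n+1))/\varepsilon^3)\big),$$

it records a point $y\in B$ with $c_i(y)\le c_i(x_*)+\varepsilon$ for all $i$.

In particular, suppose a formula built from the conditions $c_i\le0$ by "and" and "or" is satisfiable in $B$. Then $\lceil P^{-1}\ln(1/\eta)\rceil$ runs record, with probability at least $1-\eta$, a point satisfying the formula with each condition relaxed to $c_i\le\varepsilon$.

*Proof.* Let $\hat A_i=A_i\oplus0$, of order $n+1$, and let $J=\lceil8\ln(n+1)/\delta^2\rceil$. Modify step 2a as follows. Draw $J$ matrices independently and uniformly from the list $0,\pm\hat A_0,\dots,\pm\hat A_m$, and let $Y$ be $\delta/2$ times their sum. Apply Lemma 2.1 with

$$a_i=-2\langle\hat A_i,X(Y)\rangle,\qquad X(Y)=e^Y/\operatorname{tr}e^Y.$$

For $d=x_*-x$, call the draw *good* if $|a_i+\frac12d^TA_id|\le\delta$ for all $i$.

We first show that a good draw exists. Put $X_*=\frac14dd^T\oplus(1-\frac14|d|^2)$, which is positive semidefinite with trace one. Then

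$$\Psi(Y)=\ln\operatorname{tr}e^Y-\langle Y,X_*\rangle$$

is nonnegative, and $\Psi(0)=\ln(n+1)$. The Golden–Thompson inequality $\operatorname{tr}e^{Y+H}\le\operatorname{tr}e^Ye^H$ and Hoeffding's lemma give, for real $h$,

$$\Psi(Y+h\hat A_i)\le\Psi(Y)+h\langle\hat A_i,X(Y)-X_*\rangle+h^2/2.$$

If $Y$ is not good, one of these inner products exceeds $\delta/2$ in absolute value. A step with $h=\pm\delta/2$ then lowers $\Psi$ by more than $\delta^2/8$. So a good $Y$ is reached from $0$ within $J$ steps. Padding with zeros gives a good draw, which occurs with probability at least $P_3=(2M+1)^{-J}$.

Now follow the proof of Theorem 3.5. Case 1 is unchanged, because Lemma 3.3 does not require $x_*$ to be feasible. If (3.8) fails, fix a good draw and the resulting $\Sigma$ and $V$. Case 2 then holds with $P_2P_3$ in place of $P_2$.

In Case 3, Lemma 2.1 gives $a_i+\frac12\langle A_i,\Sigma\rangle\le4\delta$. Hence

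$$c_i(x)+\tfrac12\langle A_i,\Sigma\rangle\le c_i(x)+\tfrac12d^TA_id+5\delta\le c_i(x_*)+6\delta.$$

Since $c_0(x_*)\le0$, Lemma 3.4 shows that, with conditional probability at least $\frac12$, the trial point has $c_i\le c_i(x_*)+27\delta=c_i(x_*)+\varepsilon$ for all $i$.

The same induction gives success probability at least $\frac14P_3e^{-\kappa'}$, where $\kappa'$ is (3.12) with $P_2P_3$ in place of $P_2$. This has the stated order. Finally, every condition satisfied at $x_*$ holds in relaxed form at $y$, which proves the statement about formulas. ∎

## 6. Summary and directions for further work

We have shown that exponential weighting, negative curvature steps, distant sampling and restarts can be combined into a global method with a guarantee. Under the global bounds (1.2) and (1.3), and at fixed tolerance, its cost on the unit ball is polynomial in $n$ and $m$ and exponential only in $\Lambda$. For Frobenius-Lipschitz Hessians, with fixed $m$ and fixed small $\varepsilon$, the resulting exponent $\sqrt n$ cannot be improved.

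Several questions remain. The operation count in Theorem 3.5 has exponent $\Lambda/\varepsilon^3$, while the evaluation count in Theorem 4.1 has exponent $\Lambda/\varepsilon$. We do not know whether the smaller exponent can be attained for operations.

Schnabel keeps linear constraints satisfied exactly, whereas we meet them only within $\varepsilon$. It would be useful to know which polyhedra allow exact treatment at comparable cost.

Finally, the results are theoretical. The constants in (2.2) are very conservative, rounding errors have not been analyzed, and no numerical experiments are reported. Once the $A_i$ are formed, a distant step costs only one gradient and one matrix–vector product, so it could readily be tested as a restart rule in an existing code.
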